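\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\hr}{{\cal H}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\U}{{\mathfrak U}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\pf}[1]{\noindent{\bf #1.} }
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Strongly Universal Quantum Turing Machines\\ for Programs with Random Halting Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"uller constructed a quantum Turing machine (QTM) that simulates any other QTM with constant overhead in program length, provided the simulated computation halts {\em exactly}, that is, with certainty at a single time step. We drop this hypothesis for the simulated machine, whose control is now observed after every step. The simulator still halts exactly.

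For every input with positive halting probability, the output conditioned on the earliest possible halting time is reproduced to any accuracy with constant overhead. This contains M\"uller's theorem, and it covers every program whose output does not depend on the halting time.

When the output does depend on the halting time, we determine the worst-case cost in two settings, up to additive constants that depend on the machines and on a fixed error tolerance. An $n$-qubit program that produces a pure state with bounded error can be replaced by an exactly halting program of $n+\log n+O(1)$ qubits, with a small loss of fidelity. A program that halts almost surely with a mixed output can be replaced by one of $2n+O(1)$ qubits. Both bounds are optimal for every simulator, the second for every tolerance below $1/2$ in trace distance.
\end{abstract}

\section{Introduction}
Algorithmic information theory rests on the existence of a machine that imitates every other machine at the price of a constant number of additional input symbols. For quantum computers, the model of the quantum Turing machine (QTM) goes back to Deutsch~\cite{Deutsch}, and Bernstein and Vazirani~\cite{BV} gave a machine that simulates any QTM for a prescribed number of steps. M\"uller~\cite{Mueller} showed that the number of steps need not be supplied. His {\em strongly universal} QTM has constant overhead in program length, and it makes the quantum Kolmogorov complexity of Berthiaume, van Dam and Laplante~\cite{BvDL} machine independent.

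M\"uller's theorem applies only to computations with a deterministic running time. In this paper, we extend it to computations with a random running time, and we find out how many qubits the extension costs.

\subsection{Exact and Observed Halting}
Suppose that after each step of a QTM $M$ we measure whether its control is in the final state, and that we read the output when the answer is yes for the first time (compare~\cite{Deutsch,Ozawa}). For an input $\sigma$, let $p_t(\sigma)$ be the probability that this happens at time $t$, and let $M(\sigma|t)$ be the output in that event. The overall output is
\[
   M^\infty(\sigma)=\sum_{t}p_t(\sigma)\,M(\sigma|t).
\]
Its trace is the halting probability. Formal definitions are given in Section~\ref{SecFramework}.

We say that $M$ halts {\em exactly} on $\sigma$ if $p_t(\sigma)=1$ for some $t$. Only in this case do we write $M(\sigma)$ for the output. Exact halting is the convention of~\cite{BV,Mueller}. It is a desirable property of a universal machine, because exactly halting machines can be composed without any measurement. As a hypothesis on the simulated machine, however, it excludes even a loop that is repeated until a coin shows heads.

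\subsection{Earlier Results on Strong Universality}
Write $\ell(\sigma)$ for the length of a qubit string. The main theorem of~\cite{Mueller} gives a QTM $\U$ with the following property. If a QTM $M$ halts exactly on $\sigma$, then there is a qubit string $\sigma_M$ with $\ell(\sigma_M)\le\ell(\sigma)+c_M$ and
\begin{equation}
   \|\U(\sigma_M,\delta)-M(\sigma)\|_{\rm Tr}<\delta\quad\mbox{for all }\delta\in\Q^+.
   \label{EqMueller}
\end{equation}
The strongest extension known to us is the halting stability theorem of M\"uller's thesis~\cite{Thesis}. It allows the unobserved evolution to deviate from exact halting by a small amount that depends on the input length. The computation must still be concentrated at one time step. Epstein~\cite{Epstein} uses strong universality in this form, and Lemus et al.~\cite{Lemus} work with machines whose control is deterministic by definition.

Random halting times do occur in G\'acs' treatment of qubit complexity~\cite{Gacs}, where a machine raises a halting flag and has a subnormalized output. For classical inputs and outputs, the power of conditioning on halting was recently studied by Farhat and Didehvar~\cite{FD}. We are not aware of an earlier sharp comparison of quantum program lengths under random and exact halting.

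\subsection{Q-Kolmogorov Complexity and the Halting Convention}
The finite-error complexity of a qubit string $\rho$ is defined in~\cite{Mueller} as
\[
   QC_M^\delta(\rho)=\min\{\ell(\sigma)\;|\;\|M(\sigma)-\rho\|_{\rm Tr}<\delta\},
\]
where only exactly halting inputs compete. Two questions arise. How much shorter can programs become if random halting times are admitted? And if a program halts at a given time only with probability $p$, what penalty should be added to its length? The second question is raised in the introduction of~\cite{Mueller}. The results below address both.

\subsection{Main Theorems}
All qubit strings have finite length, all QTMs have computable amplitudes, $\N=\{1,2,\ldots\}$, and $\log=\log_2$. Writing $\U(\cdot)$ includes the assertion that $\U$ halts exactly.

\begin{theorem}[Strong Universality without Exact Halting]
\label{Main1}
There is a QTM $\U$ such that for every QTM $M$ there is a constant $c_M$ with the following property. Let $\sigma$ be any qubit string with positive halting probability, and let $\tau$ be the least $t$ with $p_t(\sigma)>0$. Then there is a qubit string $\sigma_M$ with $\ell(\sigma_M)\le\ell(\sigma)+c_M$ and
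\[
   \|\U(\sigma_M,\delta)-M(\sigma|\tau)\|_{\rm Tr}<\delta\quad\mbox{for all }\delta\in\Q^+.
\]
\end{theorem}

Equation~(\ref{EqMueller}) is the case $p_\tau(\sigma)=1$. The overhead does not depend on $p_\tau(\sigma)$, however small that is. In particular, suppose $M^\infty(\sigma)=p\,|\ph\rangle\langle\ph|$ with $p>0$. Then every conditional output equals $|\ph\rangle\langle\ph|$, so pure states produced without error have constant overhead.

If a fixed error is allowed, the overhead becomes logarithmic. From now on, $\U$ is the machine that we construct for Theorem~\ref{Main1}.

\begin{theorem}[Pure States with Bounded Error]
\label{Main2}
\mbox{}\\
(i) For every QTM $M$ and rational $\delta\in(0,1)$ there is a constant $c$ such that, for all $n\in\N$, all $\sigma$ with $\ell(\sigma)\le n$ and all pure qubit strings $|\ph\rangle$, some $\sigma'$ satisfies $\ell(\sigma')\le n+\log n+c$ and
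\[
   \langle\ph|\U(\sigma')|\ph\rangle\ge\langle\ph|M^\infty(\sigma)|\ph\rangle-\delta.
\]
(ii) For every QTM $W$ and $\eps\in(0,1)$ there are a QTM $M$ and a constant $c$ such that, for all large $n$, there are $\sigma$ and $|\ph\rangle$ with $\ell(\sigma)=n$ and $\langle\ph|M^\infty(\sigma)|\ph\rangle\ge1-\eps$, while every exactly halting input $\sigma'$ of $W$ satisfies
\[
   \langle\ph|W(\sigma')|\ph\rangle\ge\eps\quad\Longrightarrow\quad\ell(\sigma')\ge n+\log n-c.
\]
\end{theorem}

For mixed outputs, the program length can double.

\begin{theorem}[Mixed States]
\label{Main3}
\mbox{}\\
(i) For every QTM $M$ and rational $\delta\in(0,1)$ there is a constant $c$ such that
\[
   QC_\U^\delta(M^\infty(\sigma))\le2\ell(\sigma)+c
\]
whenever $\sigma$ has halting probability one. If, moreover, only finitely many $p_t(\sigma)$ are nonzero, then a single $\sigma_M$ of length at most $2\ell(\sigma)+c_M$ satisfies $\|\U(\sigma_M,\delta)-M^\infty(\sigma)\|_{\rm Tr}<\delta$ for all $\delta\in\Q^+$.\\
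(ii) For every QTM $W$ and $\delta\in(0,\frac12)$ there are a QTM $M$ and a constant $c$ such that, for all large $n$, some $\sigma$ of length $n$ makes $M$ halt at one of two times, with probability $\frac12$ each, and
\[
   QC_W^\delta(M^\infty(\sigma))\ge2n-c.
\]
\end{theorem}

Finally, the worst-case penalty for halting with probability $p$ at an arbitrary time is $\log(1/p)$, up to terms of lower order.

\begin{proposition}[Penalty Term]
\label{PropPenalty}
Let $\delta\in(0,1)$ be rational.\\
(i) For every QTM $M$ there is a constant $c$ such that $p_t(\sigma)\ge2^{-b}$, with $b\in\N$, implies
\[
   QC_\U^\delta(M(\sigma|t))\le\ell(\sigma)+b+2\log b+c.
\]
(ii) For every computable $b:\N\to\N$ there is a QTM $M$ such that, for every QTM $W$ and $n\in\N$, some $\sigma$ of length $n$ and some $t$ satisfy $p_t(\sigma)=2^{-b(n)}$ and
\[
   QC_W^\delta(M(\sigma|t))\ge n+b(n)-1+\log(1-\delta).
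\]
\end{proposition}

These are statements about the existence of short programs. We do not claim that the new program can be obtained from $\sigma$ by a physical operation, and we give no bounds on running times.

\subsection{Ideas of Proof}
We keep M\"uller's format for the input of $\U$: a classical code word selects a subspace, and a quantum register holds a state in it. The length of such a program is the logarithm of the total dimension of all subspaces offered. Each upper bound therefore amounts to enumerating a suitable family of subspaces of small total dimension.

Our first observation is that the halting behaviour of a fixed QTM up to any finite time can be computed {\em exactly}. A QTM has finitely many amplitudes, and the polynomial relations among them have a finite description, which can be paid for in $c_M$. This replaces the approximate halting spaces of~\cite{Mueller}. Theorem~\ref{Main1} then follows by counting dimensions along the decreasing chain of spaces of inputs that cannot yet have halted.

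For Theorem~\ref{Main2}(i), we slice the halting operators into weighted projectors. A target state is well approximated in the output spaces of a constant weight of these slices. We select slices online, at rate $O(n)$, in such a way that certain operator sums are preserved. These sums detect all targets at once.

The lower bounds are games against the simulator. The machine $M$ watches the exact halting spaces of $W$ and keeps offering new outputs. To reproduce them, $W$ must use up its input dimensions faster than $M$ does.

\section{Mathematical Framework and Formalism}
\label{SecFramework}
For a Hermitian operator $A$, we denote by $[A>a]$ its spectral projector for the eigenvalues larger than $a$. The trace distance is $\|\rho-\rho'\|_{\rm Tr}=\frac12\Tr|\rho-\rho'|$. A {\em channel} is a completely positive, trace-preserving map.

\subsection{Qubit Strings and Quantum Turing Machines}
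We use the model of~\cite{Mueller}. Let $\hr_*$ be the Hilbert space with orthonormal basis $\{0,1\}^*$. Let $\hr_n$ and $\hr_{\le n}$ be spanned by the strings of length $n$ and of length at most $n$, so that $\dim\hr_{\le n}<2^{n+1}$. A {\em qubit string} $\sigma$ is a density operator on some $\hr_{\le n}$, and $\ell(\sigma)$ is the least such $n$. The pair $(\sigma,\delta)$ is a classical self-delimiting code of $\delta$ followed by $\sigma$.

A QTM $M$ has a finite control $\mathbf C$ with a final state $q_f$, a head $\mathbf H$, and a tape with an input track $\mathbf I$ and an output track $\mathbf O$ over $\{0,1,\#\}$. A finite table of transition amplitudes, computable as required in~\cite{BV}, determines its unitary step operator $V_M$. An isometry $J$ maps each input to its initial configuration, in which the head is at cell $0$ and the output track is blank.

The output is extracted by the reading operation $\cal R$ of~\cite{Mueller}. This channel keeps the string that extends from cell $0$ to the first blank, and it traces out an index that identifies the rest of the track. We take this index to be computable. A qubit string written from cell $0$ on an otherwise blank track is read without change. An output read at time $t$ has length at most $t$.

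\subsection{Observed Halting}
\begin{definition}[Halting Operators]
Fix a QTM $M$ and an input space $\hr_{\le n}$. Let $\Pi$ project onto the configurations with control $q_f$. For $t\in\N$, put
\begin{align*}
   T_t&:=\Pi V_M\big((\idn-\Pi)V_M\big)^{t-1}J,\qquad E_t:=T_t^*T_t,\\
   \Phi_t(\sigma)&:={\cal R}\big(\Tr_{\mathbf{C,I,H}}T_t\sigma T_t^*\big),\qquad p_t(\sigma):=\Tr E_t\sigma.
\end{align*}
Let $M^\infty(\sigma):=\sum_t\Phi_t(\sigma)$. If $p_t(\sigma)>0$, let $M(\sigma|t):=\Phi_t(\sigma)/p_t(\sigma)$.
\end{definition}

The $E_t$ are positive operators on $\hr_{\le n}$, and unitarity gives
\begin{equation}
   \sum_tE_t\le\idn.
   \label{EqPOVM}
\end{equation}
As long as the probabilities $p_t(\sigma)$ vanish, the projections $\idn-\Pi$ have no effect. Hence $p_t(\sigma)=1$ is equivalent to the halting condition of~\cite{BV,Mueller}.

The map $\Lambda_t(X):=\Phi_t(E_t^{-1/2}XE_t^{-1/2})$ is a channel whose input space is the range of $E_t$. It satisfies
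\begin{equation}
   M(\sigma|t)=\Lambda_t(\omega_t),\qquad\omega_t:=\frac{E_t^{1/2}\sigma E_t^{1/2}}{p_t(\sigma)}.
   \label{EqFactor}
\end{equation}

\subsection{Classically Controlled Computations}
\label{SubsecControl}
Like~\cite{Mueller}, we build machines from the standard constructions in~\cite[Secs.~4 and~6]{BV}. They allow a QTM to run any deterministic algorithm reversibly. The algorithm may order the following operations on a finite register of tape cells:
\begin{itemize}
\item a permutation of the basis states, or a Hadamard gate, carried out exactly;
\item a unitary with computable entries on qubits of the register, carried out within any prescribed error in operator norm.
\end{itemize}
The duration of an operation does not depend on the state of the register. Neither do the head position and the contents of the other cells afterwards. The machine can also inspect a register cell and branch on its content, for example into $q_f$.

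\section{Construction of the Universal Machine}
Throughout this section, the input space is $\hr_{\le n}$ with $n\in\N$, and $N:=2^{n+1}$. Inputs of length $0$ are included in the case $n=1$.

\subsection{Exact Computation of Halting Operators}
Exact calculation in the field generated by the amplitudes of a QTM is familiar from complexity theory~\cite{ADH,YY}. See also~\cite{LM} for the use of the ideal of relations together with quantifier elimination. We need the following form.

\begin{lemma}[Exact Arithmetic]
\label{LemExact}
Let $a_1,\ldots,a_r$ be fixed computable reals. There is an algorithm that decides every first-order sentence about $(\R,+,\cdot,<,a_1,\ldots,a_r)$.
\end{lemma}
\pf{Proof} The polynomials in $\Q[x_1,\ldots,x_r]$ that vanish at $a=(a_1,\ldots,a_r)$ form an ideal. It has a finite Gr\"obner basis, which we build into the algorithm. Division by this basis decides whether $f(a)=0$. If $f(a)\ne0$, approximating $a$ eventually reveals its sign. Tarski's quantifier elimination~\cite{Tarski} effectively turns every sentence into a Boolean combination of such sign conditions.\qed

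Apply the lemma to the real and imaginary parts of the amplitudes of $M$. Represent a real number by a formula that defines it. Such numbers can be compared exactly and approximated to any precision. The matrix entries of $E_t$ and $\Phi_t$ are polynomials in the $a_i$ that can be computed from $n$ and $t$.

Kernels, ranks, eigenvalues, spectral projectors, square roots and inverses of finite matrices are first-order definable, so all of them can be computed exactly. The same holds for orthonormal bases, by the Gram--Schmidt procedure, and for unitary dilations of channels, by taking a square root of the Choi matrix. We use this from now on without comment.

The Gr\"obner basis is a finite piece of advice that depends only on $M$. We do not claim that it can be found from programs for the amplitudes.

\subsection{Coding of Channels}
We use the Kraft--Chaitin theorem~\cite{Chaitin}, called blind prefix coding in~\cite{Mueller}. It says that if lengths $l_1,l_2,\ldots$ with $\sum_i2^{-l_i}\le1$ arrive one at a time, then an algorithm can assign prefix-free code words of these lengths as they arrive. The next lemma is M\"uller's coding scheme, stated for arbitrary channels.

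\begin{lemma}[Coding]
\label{LemCoding}
There is a QTM $\U$ with the following property. Let $f:\N\to\N$ be computable and strictly increasing. Suppose an algorithm, given $n$, enumerates channels $\Gamma_1,\Gamma_2,\ldots$ by unitary dilations with computable entries. Suppose $\Gamma_i$ has input dimension $d_i\ge1$ and output space $\hr_{\le k_i}$, and
\[
   \sum_id_i\le2^{f(n)}.
\]
Then for all $n$, $i$ and input states $\omega$ of $\Gamma_i$, there is a qubit string $\sigma'$ on $\hr_{f(n)+c}$ with
\[
   \|\U(\sigma',\delta)-\Gamma_i(\omega)\|_{\rm Tr}<\delta\quad\mbox{for all }\delta\in\Q^+.
\]
Here $c-1$ is the length of a self-delimiting program $s$ for $f$ and the enumeration.
\end{lemma}
\pf{Proof} Let $m:=f(n)$ and $r_i:=\lceil\log d_i\rceil$. Since $2^{r_i}\le2d_i$, the lengths $m+1-r_i$ satisfy the Kraft inequality. Let $c_i$ be the corresponding code words. Regard $\omega$ as a state on the first $d_i$ basis vectors of $\hr_{r_i}$, and put
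\[
   \sigma':=|s\,c_i\rangle\langle s\,c_i|\otimes\omega.
\]

The machine $\U$ reads $\delta$ and $s$. It obtains $m$, and hence $n$, from the position of the first blank. It then generates $c_1,c_2,\ldots$ and tests whether each is a prefix of the last $m+1$ input cells. A test is a permutation of basis states that adds the answer to a fresh cell. The code is prefix-free, so on every basis string that begins with $c_i$, the first $i-1$ answers are no and the $i$-th is yes. The answers are thus deterministic, and $\omega$ is undisturbed.

Now $\U$ adds ancillas and applies the dilation of $\Gamma_i$ within error $\delta/2$, with $\hr_{\le k_i}$ stored in $k_i+1$ qubits. A further permutation moves the stored string to the output track, and $\U$ enters $q_f$. The number of steps depends only on $s$, $n$, $i$ and $\delta$, so $\U$ halts exactly. The error bound follows because channels do not increase the trace distance.\qed

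We fix this $\U$. In the applications, channels with input dimension zero are skipped.

\subsection{Conditioning on One Halting Time}
\pf{Proof of Theorem~\ref{Main1}} Let ${\cal K}_0:=\hr_{\le n}$, and for $t\in\N$ define
\[
   {\cal K}_t:={\cal K}_{t-1}\cap\ker E_t,\qquad{\cal S}_t:=E_t^{1/2}\,{\cal K}_{t-1}.
\]
The restriction of $E_t^{1/2}$ to ${\cal K}_{t-1}$ has kernel ${\cal K}_t$. Therefore
\[
   \sum_t\dim{\cal S}_t=\sum_t(\dim{\cal K}_{t-1}-\dim{\cal K}_t)\le N,
\]
although the spaces ${\cal S}_t$ need not be orthogonal. By Lemma~\ref{LemExact}, we can enumerate the restrictions of $\Lambda_t$ to ${\cal S}_t$. So Lemma~\ref{LemCoding} applies with $f(n)=n+1$.

Let $\ell(\sigma)\le n$, and let $\tau$ be as in the theorem. Since $\Tr E_t\sigma=0$ for $t<\tau$, the state $\sigma$ is supported on ${\cal K}_{\tau-1}$. Hence $\omega_\tau$ is supported on ${\cal S}_\tau$. By~(\ref{EqFactor}), $\Lambda_\tau(\omega_\tau)=M(\sigma|\tau)$, so Lemma~\ref{LemCoding} provides $\sigma_M$.\qed

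\pf{Proof of Proposition~\ref{PropPenalty}(i)} Let $\alpha:=\delta^2/4$ and $P_t:=[E_t>\alpha2^{-b}]$. By~(\ref{EqPOVM}), $\sum_t\Tr P_t\le2^bN/\alpha$. Enumerate the restrictions of $\Lambda_t$ to the ranges of the $P_t$. A self-delimiting program for this has length at most $2\log b+O(1)$.

If $p_t(\sigma)\ge2^{-b}$, then $\Tr(\idn-P_t)\omega_t\le\alpha$. By Lemma~\ref{LemCutoff}(a), $\omega_t$ is within distance $\delta/2$ of a state on the range of $P_t$. Apply Lemma~\ref{LemCoding} to that state, with accuracy $\delta/2$.\qed

\subsection{Pure States with Bounded Error}
The next lemma is a derandomized matrix Chernoff bound. The method is that of Ahlswede and Winter~\cite{AW} and of Wigderson and Xiao~\cite{WX}; see~\cite{Zouzias} for an online version. Since our output space has infinite dimension, we use the function $e^x-1-x$ as in~\cite{HKZ}.

\begin{lemma}[Online Selection]
\label{LemSelect}
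Let $(q_i,P_i,S_i)_{i\in\N}$ be a computable sequence, where $q_i\in[0,1]$, and where the $P_i$ and the $S_i$ are projectors on two Hilbert spaces, given by finite matrices. Suppose $\sum_iq_i(\Tr P_i+\Tr S_i)\le\Theta$. Then one can compute, uniformly in the sequence, bits $\xi_1,\xi_2,\ldots$ such that for all $j$
\begin{align*}
   \sum_{i\le j}(\xi_i-2q_i)P_i&\le\ln(2\Theta+4)\,\idn,\\
   \sum_{i\le j}(q_i/2-\xi_i)S_i&\le\ln(2\Theta+4)\,\idn.
\end{align*}
\end{lemma}
\pf{Proof} Let $g(x):=e^x-1-x\ge0$. Let $H$ be Hermitian and $P$ a projector, both of finite rank. Let $y$ be a bounded random variable with $\mathbb E\,e^y\le1$. On a finite-dimensional space containing both ranges, the Golden--Thompson inequality $\Tr e^{A+B}\le\Tr e^Ae^B$ gives
\[
   \mathbb E\Tr e^{H+yP}\le\Tr\big(e^H\,\mathbb E\,e^{yP}\big)\le\Tr e^H.
\]
Consequently,
\begin{equation}
   \mathbb E\Tr g(H+yP)\le\Tr g(H)-(\mathbb E\,y)\Tr P.
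   \label{EqStep}
\end{equation}
If a random bit $\xi$ has mean $q$, then $\mathbb E\,e^{\xi-2q}\le e^{(e-3)q}\le1$ and $\mathbb E\,e^{q/2-\xi}\le e^{(1/e-1/2)q}\le1$.

Let $H_j$ and $H_j'$ be the two sums in the lemma, and consider the potential $\Tr g(H_j)+\Tr g(H_j')$, which starts at $0$. By~(\ref{EqStep}), one of the two values of $\xi_j$ increases it by at most $q_j(\Tr P_j+\Tr S_j)$. Approximate both possibilities, and choose a value whose potential is within $2^{-j}$ of the smaller one. Then the potential never exceeds $\Theta+1$. Since $g(x)\ge e^x/2-1$, every eigenvalue $x$ of $H_j$ or $H_j'$ satisfies $e^x\le2\Theta+4$.\qed

\pf{Proof of Theorem~\ref{Main2}(i)} Put $\alpha:=(\delta/12)^2$, and fix $k\in\N$ with
\begin{equation}
   \alpha\delta\,(1+\delta/4)^k\ge40.
   \label{EqK}
\end{equation}
Let $R:=Cn$, where the integer $C$ depends only on $\delta$ and is chosen below.

{\em Slices.} For $t=1,2,\ldots$, cut $[0,1)$ at the multiples of $1/R$ and at the eigenvalues of $E_t$. Call the resulting intervals the slices of time $t$, and number all slices consecutively. If slice $i$ is the interval $[a_i,a_i+w_i)$ of time $t$, define
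\[
   P_i:=[E_t>a_i],\quad Q_i:=[\Lambda_t(P_i)>\alpha],\quad S_i:=P_i\otimes Q_i^{\otimes k}.
\]
Since $\Lambda_t$ preserves the trace, $\Tr Q_i\le\Tr P_i/\alpha$. The sum of $w_iP_i$ over the slices of time $t$ to the left of a cut point $a$ equals $\min(E_t,a)$. In particular, $\sum_iw_iP_i\le\idn$ by~(\ref{EqPOVM}).

{\em Selection.} Apply Lemma~\ref{LemSelect} with $q_i:=Rw_i\le1$ and $\Theta:=RN(1+(N/\alpha)^k)$. We have $\ln(2\Theta+4)\le\ln R+C_0n$, where $C_0$ depends only on $\delta$. Choose $C$ so large that this is at most $R(\delta/4)^k$ for all $n\ge1$. Then, for all $j$,
\begin{align}
   \sum_{i\le j}\xi_iP_i&\le3R\,\idn,\label{EqUpper}\\
   \sum_{i\le j}\xi_iS_i&\ge\frac R2\sum_{i\le j}w_iS_i-R(\delta/4)^k\,\idn.\label{EqLower}
\end{align}
For each $i$ with $\xi_i=1$, enumerate the identity channel on the range of $Q_i$. By~(\ref{EqUpper}), the total dimension is at most $3RN/\alpha$. So Lemma~\ref{LemCoding} applies with $f(n)=n+\lceil\log n\rceil+O(1)$. The list does not depend on $\sigma$ or $\ph$.

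Now fix $\sigma$ and $\ph$, and write
\[
   F:=\langle\ph|M^\infty(\sigma)|\ph\rangle,\quad x_i:=\Tr\sigma P_i,\quad u_i:=\langle\ph|Q_i|\ph\rangle.
\]
We may assume $F>\delta$, since otherwise any fixed exactly halting input will do. It suffices to find a selected $i$ with
\[
   u_i>y:=F-3\delta/4.
\]
Indeed, the normalization of $Q_i|\ph\rangle$ has squared overlap $u_i$ with $|\ph\rangle$, and $\U$ can produce it with accuracy $\delta/4$.

{\em A constant weight of slices is good.} Abbreviate $p_t:=p_t(\sigma)$. Call a time $t$ good if $p_t>0$ and $\langle\ph|M(\sigma|t)|\ph\rangle\ge F-\delta/4$. The other times contribute at most $F-\delta/4$ to $F$. Hence the good times have total probability at least $\delta/4$.

Let $G_t(a):=\Tr\sigma\min(E_t,a)$. This function is nondecreasing, with $G_t(0)=0$ and $G_t(1)=p_t$. Call a slice $i$ of a good time $t$ good if $G_t(a_i)\le\alpha p_t$. The good slices of time $t$ fill an interval $[0,a)$, where either $a=1$ or $G_t(a)>\alpha p_t$. The sum of their $w_ix_i$ is $G_t(a)\ge\alpha p_t$. Therefore
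\begin{equation}
   \sum_{i\ \rm good}w_ix_i\ge\alpha\delta/4.
   \label{EqGood}
\end{equation}

For a good slice $i$ of time $t$, we have $E_t(\idn-P_i)\le\min(E_t,a_i)$, and so $\Tr(\idn-P_i)\omega_t\le\alpha$. Lemma~\ref{LemCutoff}(a) gives a state $\omega'\le P_i$ within distance $\sqrt\alpha$ of $\omega_t$. The state $\rho':=\Lambda_t(\omega')$ satisfies $\rho'\le\Lambda_t(P_i)$ and $\langle\ph|\rho'|\ph\rangle\ge F-\delta/4-\sqrt\alpha$. By Lemma~\ref{LemCutoff}(b),
\begin{equation}
   u_i\ge F-\delta/4-3\sqrt\alpha=y+\delta/4\ge y\,(1+\delta/4).
   \label{EqU}
\end{equation}

{\em Conclusion.} From~(\ref{EqK}), (\ref{EqGood}) and~(\ref{EqU}) we obtain $\sum_iw_ix_iu_i^k\ge10y^k$. Evaluate~(\ref{EqLower}) in the state $\sigma\otimes(|\ph\rangle\langle\ph|)^{\otimes k}$, and let $j\to\infty$. Since $y>\delta/4$,
\[
   \sum_i\xi_ix_iu_i^k\ge5Ry^k-Ry^k=4Ry^k.
\]
But $\sum_i\xi_ix_i\le3R$ by~(\ref{EqUpper}). So some selected $i$ has $u_i>y$.\qed

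\subsection{Mixed States}
Here we specify a sufficiently late time through the trace accumulated by then. G\'acs uses the same device in the proof of~\cite[Thm.~8]{Gacs}.

\medskip
\pf{Proof of Theorem~\ref{Main3}(i)} Let $A_t:=\sum_{s\le t}E_s$, and let $\lambda$ be the empty string. Define a channel on $\hr_{\le n}$ by
\[
   \Psi_t(\sigma):=\sum_{s\le t}\Phi_s(\sigma)+\Tr\big((\idn-A_t)\sigma\big)\,|\lambda\rangle\langle\lambda|.
\]
Enumerate $\Psi_1$, and also $\Psi_t$ whenever $\lfloor2\Tr A_t/\delta\rfloor$ increases. The total input dimension is at most $N(1+2N/\delta)$.

For the last enumerated $t$, we have $\sum_{s>t}\Tr E_s\le\delta/2$. If $\sigma$ has halting probability one, then $\Psi_t(\sigma)-M^\infty(\sigma)$ is a difference of two positive operators of trace at most $\delta/2$. So $\Psi_t(\sigma)$ is within distance $\delta/2$ of $M^\infty(\sigma)$. Lemma~\ref{LemCoding} with accuracy $\delta/2$ proves the first claim.

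For the second claim, note that the spaces $\ker(\idn-A_t)$ increase with $t$. Whenever this space grows, enumerate the restriction of $\Psi_t$ to it. The total dimension is at most $N^2$. An input that halts with certainty within a finite time is supported on one of these spaces, and there $\Psi_t=M^\infty$. Apply Lemma~\ref{LemCoding}.\qed

\section{Optimality of the Overheads}
\subsection{Output Projectors and Releasing Machines}
We first describe what an exactly halting machine can produce. Similar projectors appear in~\cite[Sec.~6]{Epstein}.

\begin{lemma}[Output Projectors]
\label{LemOutput}
Fix a QTM $W$ and a rational $\eps\in(0,1)$. From $m$ one can compute exactly a sequence of projectors $Q_t$ on $\hr_{\le t}$, $t\in\N$, with these properties.\\
(a) At most $2^{m+1}$ of them are nonzero, and $\sum_t\Tr Q_t\le2^{m+3}/\eps$.\\
(b) If $W$ halts exactly at time $t$ on $\sigma'$, where $\ell(\sigma')\le m$, and $|\ph\rangle$ is a unit vector with $\langle\ph|W(\sigma')|\ph\rangle\ge\eps$, then $\langle\ph|Q_t|\ph\rangle\ge\eps/4$.
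\end{lemma}
\pf{Proof} Take $E_t$ and $\Phi_t$ for $W$ on $\hr_{\le m}$. Let $D_t$ project onto $\ker(\idn-E_t)$, and put $Q_t:=[\Phi_t(D_t)>\eps/4]$. Since $D_t\le E_t$,
\begin{equation}
   \sum_t\Tr\Phi_t(D_t)=\sum_t\Tr D_t\le2^{m+1},
   \label{EqBudget}
\end{equation}
which gives (a). In (b) we have $\sigma'\le D_t$, and so $W(\sigma')\le\Phi_t(D_t)$. Lemma~\ref{LemCutoff}(b) yields $\|Q_t\ph\|\ge\sqrt\eps/2$.\qed

The simulated machines will all be of the following kind.

\begin{lemma}[Releasing Machines]
\label{LemRelease}
Suppose an algorithm, given $n$, computes a power of two $K$. Suppose it then enumerates (``releases'') pairs $(X_i,g_i)$, where $X_i\subset\{0,1\}^n$ and $g_i:X_i\to\{0,1\}^*$ is injective. Let $r_i(x)$ be the number of $j<i$ with $x\in X_j$, and let
\[
   G_i:=\sum_{x\in X_i,\ r_i(x)<K}|g_i(x)\rangle\langle x|.
\]
Then there is a QTM $M$ such that, for each $n$, there are times $t_1<t_2<\ldots$ with $\Phi_{t_i}(\sigma)=G_i\sigma G_i^*/K$ for all $\sigma$ on $\hr_n$. At all other times, $\Phi_t(\sigma)=0$.
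\end{lemma}
\pf{Proof} We use the operations of Subsection~\ref{SubsecControl}. The machine determines $n$. With Hadamard gates, it puts a counter into the uniform superposition of $0,\ldots,K-1$, and it sets a flag to $0$. Then it runs the algorithm. After the $i$-th release, it exchanges the basis states
\[
   (x,\ r_i(x),\ 0,\ \mbox{blank})\;\longleftrightarrow\;(0^n,\ 0,\ 1,\ g_i(x))
\]
of input, counter, flag and output track, for all $x\in X_i$ with $r_i(x)<K$. These transpositions are disjoint because $g_i$ is injective. The machine then enters $q_f$ if the flag is $1$, and it continues otherwise. This happens at a time $t_i$ that depends only on $n$ and $i$.

The component with input $x$ and counter value $r_i(x)$ is untouched before the $i$-th release, so it still carries the factor $K^{-1/2}$. In the halting branch, everything except the output track is independent of $x$. This proves the formula.\qed

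\pf{Proof of Proposition~\ref{PropPenalty}(ii)} Let $K:=2^{b(n)}$. For each $z\in\{0,1\}^{b(n)}$, release $\{0,1\}^n$ with the map $x\mapsto xz$. Every string $y$ of length $n+b(n)$ is then a conditional output $M(\sigma|t)$ with $p_t(\sigma)=1/K$. Suppose all these strings have $QC_W^\delta\le m$. Then $\sum_t\langle y|\Phi_t(D_t)|y\rangle\ge1-\delta$ for each $y$, in the notation of~(\ref{EqBudget}). Summing over $y$ gives $(1-\delta)2^{n+b(n)}\le2^{m+1}$.\qed

In the next two proofs, the releasing algorithm {\em reads} the projectors $Q_1,Q_2,\ldots$ of Lemma~\ref{LemOutput} one at a time. We assume that $n$ is large. For the finitely many other $n$, nothing is released.

\subsection{The Lower Bound for Mixed States}
\pf{Proof of Theorem~\ref{Main3}(ii)} Fix a rational $\eps\in(0,\frac12-\delta)$, and put $\theta:=\eps/32$. Let $m:=2n-c$, where the integer $c$ is so large that $2^{m+3}/\eps<\theta4^{n-1}$.

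Take $K:=1$. First release the set $X$ of $n$-bit strings that begin with $0$, with the identity map. Then carry out one stage for each $n$-bit string $x$ that begins with $1$:
\begin{itemize}
\item[(1)] Let $\nu$ be the number of projectors read so far. Release $\{x\}$ with the output $y:=0^{n+\nu+1}$.
\item[(2)] Read further projectors until one has rank at least $\theta|X|$.
\end{itemize}
If all $2^{n-1}$ stages ended, the ranks would sum to at least $\theta4^{n-1}$, contrary to Lemma~\ref{LemOutput}(a). So one stage never ends. Let $x$, $y$ and $\nu$ belong to that stage.

All $Q_t$ with $t>\nu$ have rank less than $\theta|X|$. By Lemma~\ref{LemAvoid}, the span of $X$ contains a unit vector $|\ph\rangle$ with $\langle\ph|Q_t|\ph\rangle<\eps/4$ for all $t>\nu$. On the input $(|\ph\rangle+|x\rangle)/\sqrt2$, the releasing machine halts at one of two equally likely times. Its overall output is
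\[
   \rho=\tfrac12|\ph\rangle\langle\ph|+\tfrac12|y\rangle\langle y|.
\]

Suppose $W$ halts exactly at time $t$ on some $\sigma'$ with $\ell(\sigma')\le m$ and $\|W(\sigma')-\rho\|_{\rm Tr}<\delta$. Then $\langle y|W(\sigma')|y\rangle>0$, so $t\ge\ell(y)>\nu$. Also $\langle\ph|W(\sigma')|\ph\rangle>\eps$. This contradicts Lemma~\ref{LemOutput}(b).\qed

\subsection{The Lower Bound for Pure States}
We now maintain a chain of $\Theta(n)$ nested released sets. Each contributes probability $1/K$ to the same output. When $W$ spends many dimensions compared with one of these sets, we abandon that set. This costs its points only one of their $K$ releases, so they can be used again.

\medskip
\pf{Proof of Theorem~\ref{Main2}(ii)} Decreasing $\eps$ strengthens the claim, so let $\eps\le\frac12$ be a power of $\frac12$. Put
\[
   \eta:=\eps/128,\qquad\gamma:=\eps/16.
\]
Let $K$ be the largest power of two with $\gamma^K\ge2^{-n/4}$. Then $K\ge n/(8\log\frac1\gamma)$, and $L:=(1-\eps)K$ is an integer for large $n$. Put
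\[
   s_j:=\gamma^j2^n\quad(1\le j\le L),\qquad\beta:=\eta\gamma^L.
\]
The $s_j$ are integers, and $s_L\ge2^{3n/4}$. Let $m:=n+\lfloor\log n\rfloor-c_0$, where $c_0\in\N$ depends only on $\eps$ and is so large that
\begin{equation}
   2^m<\eps^2\eta\gamma K\,2^{n-7}.
   \label{EqM}
\end{equation}

{\em The releasing algorithm.} It keeps a set $Z\subset\{0,1\}^n$ of discarded points, initially empty. While $|Z|<2^{n-1}$, it repeats the following. It sets $\nu$ to the number of projectors read so far, chooses a set $X$ of $s_1$ points outside $Z$, and calls ${\rm Play}(1,X)$.

For the current $\nu$ and a nonempty set $Y\subset\{0,1\}^n$, write
\[
   v_t(Y):=\frac1{|Y|}\sum_{x\in Y}\langle x0^\nu|Q_t|x0^\nu\rangle.
\]
Then $v_t(Y)\le\Tr Q_t/|Y|$. Also $v_t=0$ for $t\le\nu$, because $Q_t$ is supported on $\hr_{\le t}$.

A point is {\em overloaded} if it has occurred in more than $K$ releases. A running call ${\rm Play}(j,X)$, which we say has level $j$, is {\em interrupted} when a projector of rank at least $\eta\gamma s_j$ is read. The call starts with $|X|=s_j$ and $X\cap Z=\emptyset$, and it works as follows.
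\begin{itemize}
\item[(1)] Release $X$ with the map $x\mapsto x0^\nu$.
\item[(2)] If $j<L$, repeat the following as long as $|X\setminus Z|\ge2\gamma s_j$ and the call has not been interrupted. Find a set $Y\subset X\setminus Z$ with $|Y|=s_{j+1}$ and
\[
   |v_t(Y)-v_t(X\setminus Z)|\le\beta
\]
for all $Q_t$ read so far, and call ${\rm Play}(j+1,Y)$. When the loop ends, return.
\item[(3)] If $j=L$ and at least half of $X$ is overloaded, add $X$ to $Z$ and return.
\item[(4)] If $j=L$ and less than half of $X$ is overloaded, read further projectors until the call is interrupted, and return.
\end{itemize}
Projectors are read only in step (4). If a call is interrupted, so are all running calls of higher level. They all return before anything else is read or released.

The set $Y$ in step (2) exists. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, a uniformly random $Y$ violates the condition for a given $t$ with probability at most $2\exp(-2\beta^2s_L)$. Here $\beta^2s_L=\eta^2\gamma^{3L}2^n\ge\eta^22^{n/4}$, and at most $2^{m+1}$ projectors are nonzero. A union bound gives $Y$, and exhaustive search finds it by Lemma~\ref{LemExact}. Let $M$ be the releasing machine of this algorithm.

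\smallskip
{\em Claim 1: Some call stays in step (4) forever.}

Suppose not. Each call of level $L$ enlarges $Z$ or reads a nonzero projector, so there are finitely many such calls. Every other call makes at least one subcall. Hence the algorithm ends, with $|Z|\ge2^{n-1}$.

Let the {\em waste} of a call be $|X\setminus Z|$ at the moment it returns. Consider a point that is overloaded when it is added to $Z$. Exactly $L$ of its releases belong to running calls. The others, more than $K-L=\eps K$ in number, belong to calls that returned while the point was outside $Z$. At least half of the points of $Z$ are of this kind. So the total waste is at least $\eps K|Z|/2$.

An uninterrupted call of level $L$ has no waste. An uninterrupted call of level $j<L$ has waste less than $2\gamma s_j$, and more than $s_j/2$ points are added to $Z$ while it runs. Calls of the same level do not overlap in time. Therefore the uninterrupted calls have total waste at most $4\gamma L|Z|\le\eps K|Z|/4$.

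A projector of rank $r$ interrupts at most one call of each level, and only at levels with $s_j\le r/(\eta\gamma)$. The sizes of their sets sum to at most $2r/(\eta\gamma)$. By Lemma~\ref{LemOutput}(a), the interrupted calls thus have total waste at most $2^{m+4}/(\eps\eta\gamma)$. Altogether,
\[
   \eps K\,2^{n-3}\le\frac{\eps K|Z|}4\le\frac{2^{m+4}}{\eps\eta\gamma}.
\]
This contradicts~(\ref{EqM}) and proves Claim 1.

\smallskip
Define $e_L:=0$ and $e_j:=(e_{j+1}+\beta)/\gamma$ for $1\le j<L$. Then
\begin{equation}
   e_j+\beta=\beta\sum_{i=0}^{L-j}\gamma^{-i}\le\beta\gamma^{-L}=\eta.
   \label{EqDrift}
\end{equation}

{\em Claim 2: Suppose $Q_t$ is read before a call ${\rm Play}(j,X)$ starts. Then every set $Y$ of level $L$ used during this call satisfies $|v_t(Y)-v_t(X)|\le e_j$.}

We use downward induction on $j$. The case $j=L$ is trivial. For $j<L$, let $X^{(i)}$ be the set $X\setminus Z$ at the start of the $i$-th subcall, so that $X^{(1)}=X$ and $|X^{(i)}|\ge2\gamma s_j$. Put $\mu_i:=v_t(X^{(i)})$ and $e:=e_{j+1}+\beta$. By step (2) and the induction hypothesis, every set of level $L$ used in the $i$-th subcall has its value of $v_t$ within $e$ of $\mu_i$.

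If there is a further subcall, then $X^{(i)}\setminus X^{(i+1)}$ is a disjoint union of such sets. Hence
\[
   |\mu_{i+1}-\mu_i|\le e\,\frac{|X^{(i)}\setminus X^{(i+1)}|}{|X^{(i+1)}|}.
\]
The numerators sum to at most $s_j$, so $|\mu_i-\mu_1|\le e/(2\gamma)$ for all $i$. Since $e+e/(2\gamma)\le e_j$, Claim 2 follows.

\smallskip
Let $X_1\supset\ldots\supset X_L$ be the sets of the calls that never return.

{\em Claim 3: We have $v_t(X_L)\le2\eta$ for all $t$.}

Every $Q_t$ is eventually read. If this happens before the call for $X_1$ starts, then $v_t=0$. If it happens after the call for $X_L$ starts, then $\Tr Q_t<\eta\gamma s_L$, and so $v_t(X_L)\le\eta$.

Otherwise, for some $j\ge2$, the projector is read during the call for $X_{j-1}$ and before the call for $X_j$ starts. The former call is never interrupted, so $\Tr Q_t<\eta\gamma s_{j-1}$. When $X_j$ was chosen, we had $|X_{j-1}\setminus Z|\ge2\gamma s_{j-1}$, and thus $v_t(X_{j-1}\setminus Z)\le\eta$. Step (2), Claim 2 and~(\ref{EqDrift}) give $v_t(X_L)\le\eta+\beta+e_j\le2\eta$. This proves Claim 3.

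\smallskip
{\em The target state.} Let $X'$ consist of the points of $X_L$ that are not overloaded. Then $|X'|>s_L/2$, so $v_t(X')\le4\eta$ for all $t$. Apply Lemma~\ref{LemAvoid} with $\theta=4\eta$ to the strings $x0^\nu$, $x\in X'$. It gives a unit vector $|\psi\rangle$ in the span of $X'$ such that $|\ph\rangle:=|\psi\rangle\otimes|0^\nu\rangle$ satisfies
\[
   \langle\ph|Q_t|\ph\rangle<32\eta=\eps/4\quad\mbox{for all }t.
\]
By Lemma~\ref{LemOutput}(b), no exactly halting $\sigma'$ with $\ell(\sigma')\le m$ has $\langle\ph|W(\sigma')|\ph\rangle\ge\eps$.

On the other hand, each point of $X'$ occurs in at most $K$ releases. Hence $G_i|\psi\rangle=|\ph\rangle$ for each of the $L$ releases of $X_1,\ldots,X_L$. Lemma~\ref{LemRelease} gives
\[
   \langle\ph|M^\infty(|\psi\rangle\langle\psi|)|\ph\rangle\ge L/K=1-\eps.
\]
This proves the theorem with $c=c_0$.\qed

\section{Summary and Perspectives}
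Exact halting of the simulated machine is not needed for strong universality. Constant overhead suffices for the output at the earliest possible halting time, and hence for every program whose output is independent of that time.

Beyond this case, the halting convention does affect quantum Kolmogorov complexity. With a fixed error tolerance, making an $n$-qubit program halt exactly costs $\log n$ additional qubits in the worst case for pure targets. For almost surely halting programs with mixed outputs, and tolerance below $\frac12$, it costs $n$ additional qubits. Both values are correct up to additive constants.

Two questions are left open. The programs in the proof of Theorem~\ref{Main2}(ii) are only guaranteed to halt with probability at least $1-\eps$, and we do not know whether the logarithm is needed under almost sure halting. Also, we have not treated simulated machines that receive an accuracy parameter and have a random halting time for each of its values. That is the setting required for the approximation-scheme complexity of~\cite{BvDL}.

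\appendix
\begin{lemma}[Spectral Cutoffs]
\label{LemCutoff}
Let $0<\alpha<1$.\\
(a) Let $\omega$ be a state and $P$ a projector with $\Tr(\idn-P)\omega\le\alpha$. Then $P\omega P/\Tr P\omega$ is within trace distance $\sqrt\alpha$ of $\omega$.\\
(b) Let $\rho$ be a state with $\rho\le B$, let $Q:=[B>\alpha]$, and let $|\ph\rangle$ be a unit vector. Then
\[
   \sqrt{\langle\ph|\rho|\ph\rangle}\le\|Q\ph\|+\sqrt\alpha,
\]
and $\langle\ph|Q|\ph\rangle\ge\langle\ph|\rho|\ph\rangle-2\sqrt\alpha$.
\end{lemma}
\pf{Proof} Part (a) is the usual gentle measurement estimate. A purification of $\omega$ and its normalized projection have squared overlap $\Tr P\omega\ge1-\alpha$. Their trace distance is therefore at most $\sqrt\alpha$, and the partial trace does not increase it.

For (b), note that $\|\rho^{1/2}Q\ph\|\le\|Q\ph\|$ and
\[
   \|\rho^{1/2}(\idn-Q)\ph\|^2\le\langle\ph|(\idn-Q)B(\idn-Q)|\ph\rangle\le\alpha.
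\]
The triangle inequality gives the first estimate. The second is trivial if $\langle\ph|\rho|\ph\rangle\le\alpha$. Otherwise, subtract $\sqrt\alpha$ in the first estimate and square.\qed

\begin{lemma}[Avoiding Many Projectors]
\label{LemAvoid}
Let $X$ be a finite set of at least $8$ strings, and let $\theta>0$. Consider fewer than $\frac12e^{\theta|X|}$ projectors $Q$, each with $\sum_{x\in X}\langle x|Q|x\rangle\le\theta|X|$. Then the span of $X$ contains a unit vector $|\ph\rangle$ with $\langle\ph|Q|\ph\rangle<8\theta$ for all of them.
\end{lemma}
\pf{Proof} Let $|z\rangle$ be a standard complex Gaussian vector in the span of $X$. The compression of $Q$ to this span has eigenvalues $\kappa_i\in[0,1]$ with $\sum_i\kappa_i\le\theta|X|$. So
\[
   \mathbb E\,e^{\langle z|Q|z\rangle/2}=\prod_i(1-\kappa_i/2)^{-1}\le e^{\theta|X|}.
\]
By Markov's inequality, $\langle z|Q|z\rangle\ge4\theta|X|$ has probability at most $e^{-\theta|X|}$. The variable $\|z\|^2$ has mean and variance $|X|$. By Chebyshev's inequality, $\|z\|^2<|X|/2$ has probability at most $4/|X|\le\frac12$. With positive probability none of these events occurs, and then $|\ph\rangle:=|z\rangle/\|z\|$ is as required.\qed

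\end{document}
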